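\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\Pi_{\mathrm a}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Optimal Lebesgue constants for enriched quadratic histopolation on simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how far the uniform stability of the weighted quadratic histopolation scheme of Guessab and Nudo on a $d$-simplex can be improved by tuning its density and test polynomials. Stability is measured by the Lebesgue constant, which, unlike the inf--sup constant of the scheme, does not depend on bases or scalings. Over polynomial densities of degree at most $m$, the optimal Lebesgue constant has order $1+d^4/(d+m^2)^2$, uniformly in $d$ and $m$. Thus degrees up to $\sqrt d$ gain at most a constant factor over the uniform density, and a degree proportional to $d$ is necessary and sufficient for a bound independent of the dimension. Over log-concave densities the optimum has order $d^2$. Over Dirichlet densities it lies between $2d-1$ and $2d$ when $d\ge4$. Over all admissible densities it is smaller than $5$, and it tends to $5$ as $d\to\infty$.
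\keywords{Histopolation \and Lebesgue constant \and Moment matrices \and Dirichlet densities \and Log-concave densities}
\end{abstract}

\section{Introduction}

Histopolation recovers a function from integrals instead of point values. In its local form, a polynomial is fitted on every element of a mesh, and the weights in the integrals can be treated as parameters of the method. This idea has been developed for triangles in~\cite{DGKN,MN} and for tetrahedra in~\cite{GN3}. The conditioning of weighted histopolation on an interval is studied in~\cite{GNS}.

Guessab and Nudo~\cite{GN} introduced a quadratic scheme on simplices of any dimension $d$. It is generated by a single probability density. Each face carries one weighted average and one quadratic moment, and the remaining data are interior quadratic moments. They characterize unisolvence by a Schur complement and express an inf--sup constant $\beta$ through the smallest eigenvalue of a reduced matrix. They then propose to improve stability by optimizing Dirichlet parameters and scalings, and they leave open the search for optimal face/interior decompositions.

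We ask how much any such optimization can achieve. The constant $\beta$ cannot decide this, because every unisolvent scheme has $\beta=1$ in suitable bases (Remark~\ref{rem:beta}). We therefore use the \emph{Lebesgue constant}, the norm of the reconstruction operator in the uniform norm. It is the largest factor by which a bounded perturbation of the function can be amplified. We minimize it over all test polynomials and over all densities in a given class.

Lebesgue constants of histopolation have been studied as functions of the polynomial degree; see, e.g.,~\cite{BDEN}. The dependence on the dimension has been studied for Lagrange interpolation~\cite{Bos,Nev} and for minimal projections~\cite{DGMMM}. In particular, quadratic Lagrange interpolation on a simplex has norm at most $3$ in every dimension. Hence the lower bounds below cannot follow from a bound valid for all projections: they come from the structure of the scheme. To our knowledge, no such bounds were known for it.

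We prove the following results.
\begin{itemize}
\item \textbf{The limit $5$ for unrestricted densities.}
The optimum over all admissible densities lies between $5-O(d^{-1/2})$ and $5-4/(d+1)$ (Theorem~\ref{thm:all}).

\item \textbf{Linear growth for Dirichlet densities.}
Every Dirichlet scheme has Lebesgue constant at least $2d-1$. For $d\ge4$ the infimum is at most $2d$ (Theorem~\ref{thm:dir}). This locates, to within one, the best value available to the optimization of~\cite{GN} combined with any choice of decomposition.

\item \textbf{Quadratic growth for log-concave densities.}
The optimum has order $d^2$, and the uniform density attains this order (Theorem~\ref{thm:lc}). The class contains the affine densities and the Dirichlet densities whose parameters are all at least $1$.

\item \textbf{A sharp law for polynomial densities.}
Our main result is that, over densities of degree at most $m$, the optimum has order
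\[
d^2\quad(m\le\sqrt d),\qquad (d/m)^4\quad(\sqrt d\le m\le d),\qquad 1\quad(m\ge d),
\]
with absolute constants. The same law holds for densities whose $L^2$ norm, relative to the uniform probability measure, is at most $e^m$ (Theorem~\ref{thm:poly}).
\end{itemize}

Section~\ref{sec2} recalls the scheme and gives two representations of its reconstruction operator. Section~\ref{sec3} treats unrestricted densities, and Section~\ref{sec4} the Dirichlet and log-concave classes. Section~\ref{sec5} contains the lower bound and the matching construction for polynomial densities.

\section{General setting}\label{sec2}

Let $d\ge2$ and $n=d+1$. Let $S_d$ be a nondegenerate simplex with vertices $v_0,\dots,v_d$ and barycentric coordinates $\lambda=(\lambda_0,\dots,\lambda_d)$, and let $F_j$ be the face $\{\lambda_j=0\}$. Vertex indices are taken modulo $n$. The Lebesgue measures $d\sigma$ on $S_d$ and $dx$ on $F_j$ are normalized to have mass one. We write $|\cdot|$ for the Euclidean norm, so that $|\lambda|^2=\sum_i\lambda_i^2$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

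As in~\cite{GN}, all densities are assumed \emph{admissible}. This means that $\Omega$ is an almost everywhere positive probability density on $S_d$, and that its normalized restriction to $\{\lambda_j<\varepsilon\}$ converges weakly, as $\varepsilon\to0$, to an almost everywhere positive probability density $\omega_j$ on $F_j$. If $\Omega$ is continuous and strictly positive, then $\omega_j$ is its normalized restriction to $F_j$. We write $\langle\cdot,\cdot\rangle_\Omega$ and $\|\cdot\|_{p,\Omega}$ for the weighted inner product and $L^p$ norm, and similarly for $\omega_j$.

Let $\PP_k$ be the space of polynomials of degree at most $k$ on $S_d$. Let $\mathbb S_2(S_d)$ and $\mathbb S_2(F_j)$ be the spaces of quadratics orthogonal to all affine functions with respect to $\Omega$ and $\omega_j$, respectively. Set $\tilde d=(d-2)(d+1)/2$.

\begin{definition}
A \emph{scheme} consists of a density $\Omega$, polynomials $q_j\in\mathbb S_2(F_j)$, $j=0,\dots,d$, and a space $\mathbb V\subset\mathbb S_2(S_d)$ with basis $\rho_1,\dots,\rho_{\tilde d}$, such that the functionals
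\[
\mathcal I_j(f)=\langle f,1\rangle_{\omega_j},\qquad
\mathcal L_j(f)=\langle f,q_j\rangle_{\omega_j},\qquad
\mathcal V_k(f)=\langle f,\rho_k\rangle_\Omega
\]
are unisolvent on $\PP_2$. We denote by $\Pi:C^0(S_d)\to\PP_2$ the projection that preserves these functionals, and by $\Lambda$ its norm with respect to $\|\cdot\|_\infty$. For a class $\mathcal C$ of densities, $\Lambda_d(\mathcal C)$ is the infimum of $\Lambda$ over all schemes with $\Omega\in\mathcal C$.
\end{definition}

We always have $\Lambda\ge1$. The best constant $\Lambda'$ in $\|f-\Pi f\|_\infty\le\Lambda'\operatorname{dist}_\infty(f,\PP_2)$ is $\|I-\Pi\|$, so $|\Lambda'-\Lambda|\le1$. If a scheme is transported affinely to the elements of a mesh, the elementwise reconstruction also has norm $\Lambda$.

\begin{remark}\label{rem:beta}
Let $d\ge3$. The constant $\beta$ of~\cite{GN} depends on a complement $\mathbb W$ of $\mathbb V$ in $\mathbb S_2(S_d)$ and on bases of both spaces. Given any scheme, take an orthonormal basis of $\mathbb V$ and let $\mathbb W$ be the orthogonal complement. By~\cite[Theorem~1]{GN}, the $\mathcal L_j$ are independent on $\mathbb W$, so $\mathbb W$ has a basis dual to them. In these bases $\beta=1$, by the last remark of~\cite[Section~2.2]{GN}. Neither these choices nor the diagonal scalings of~\cite[Section~5]{GN} affect $\Pi$.
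\end{remark}

Let $e=\{i,j\}$ run over the $D=n(n-1)/2$ edges, let $m_{ij}$ be the midpoint of $e$, and put $g_e=\lambda_i\lambda_j$. Every $p\in\PP_2$ has the expansion
\[
p=\sum_ip(v_i)\lambda_i+\sum_ec_e(p)g_e,\qquad c_e(p)=4p(m_{ij})-2p(v_i)-2p(v_j).
\]
Moreover,
\begin{equation}\label{eq:basic}
|c_e(p)|\le8\|p\|_\infty,\qquad \sum_eg_e=\frac{1-|\lambda|^2}{2}\le\frac d{2n}.
\end{equation}
The vertices and midpoints are called \emph{nodes}. Their Lagrange basis consists of the functions $\lambda_i(2\lambda_i-1)$ and $4g_e$, whose absolute values sum to at most $3$.

All our lower bounds start from the next lemma.

\begin{lemma}\label{lem:split}
Fix a scheme. For every linear functional $\ell$ on $(\PP_2,\|\cdot\|_\infty)$ there are a signed measure $\nu$ on $\partial S_d$, which is a combination of the $\mathcal I_j$ and $\mathcal L_j$, and an \emph{interior kernel} $K\in\mathbb V$, both linear in $\ell$, such that
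\[
\ell(\Pi f)=\int f\,d\nu+\langle f,K\rangle_\Omega,\qquad
\|\nu\|+\|K\|_{1,\Omega}\le\Lambda\|\ell\|.
\]
Here $\|\nu\|$ is the total variation.
\end{lemma}

\begin{proof}
Expand $\ell$ in the basis $\{\mathcal I_j,\mathcal L_j,\mathcal V_k\}$ of the dual of $\PP_2$. The same combination represents $\ell\circ\Pi$ on $C^0(S_d)$. Its boundary and interior parts are mutually singular, so their total variations add up to $\|\ell\circ\Pi\|$. \qed
\end{proof}

For the upper bounds, let $A=[\mathcal I_j(\lambda_i)]_{ji}$. When $A$ is invertible, let $\Pa f$ be the affine function with the same face averages as $f$, and set
\[
\Theta=\max_{|c_e|\le1}\Big\|\Pa\sum_ec_eg_e\Big\|_\infty .
\]

\begin{lemma}\label{lem:upper}
Suppose that $A$ is invertible and that, for every edge $e$, some combination $\kappa_e$ of the $\mathcal L_j$ and $\mathcal V_k$ agrees with $c_e$ on $\PP_2$. Then the functionals are unisolvent, and
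\begin{equation}\label{eq:Pi}
\Pi f=\Pa f+(I-\Pa)\sum_e\kappa_e(f)g_e .
\end{equation}
If $\kappa$ is the largest norm of the $\kappa_e$ on $C^0(S_d)$, then
\begin{equation}\label{eq:upper}
\Lambda\le\|\Pa\|+\kappa\Big(\frac d{2n}+\Theta\Big).
\end{equation}
\end{lemma}

\begin{proof}
A quadratic with zero data has all $c_e$ equal to zero. It is therefore affine, and it vanishes because $A$ is invertible. Since the number of functionals is $\dim\PP_2$, they are unisolvent. Next, $c_e(\Pi f)=\kappa_e(\Pi f)=\kappa_e(f)$. Hence $\Pi f-\sum_e\kappa_e(f)g_e$ is affine, and its face averages give~\eqref{eq:Pi}. The bound follows from~\eqref{eq:basic}. \qed
\end{proof}

Let $\mu$ be a probability measure on $S_d$, or on a face containing $e$, for which the $L^2(\mu)$ seminorm is a norm on the quadratics of that set. Define the quadratic $K^\mu_e$ by
\[
\int K_e^\mu\,p\,d\mu=c_e(p)\quad\text{for all quadratics }p.
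\]
It is orthogonal to the affine functions. The \emph{canonical choice} of test polynomials is
\begin{equation}\label{eq:canon}
q_j=K^{\omega_j}_{\{j+1,j+2\}},\qquad
\mathbb V=\operatorname{span}\big\{K_e^\Omega:\ e\text{ is not of the form }\{i,i+1\}\big\}.
\end{equation}
This is a version of the cyclic construction in~\cite[Theorem~3]{GN}. We have $\dim\mathbb V=D-n=\tilde d$. If $A$ is invertible, Lemma~\ref{lem:upper} applies, and $\kappa$ is the largest weighted $L^1$ norm of the kernels in~\eqref{eq:canon}.

Finally, we recall two published inequalities. By Carbery and Wright~\cite[Theorem~7]{CW}, there is an absolute constant $C_0>1$ such that
\begin{equation}\label{eq:CW}
\|p\|_{L^2(\mu)}\le C_0^k\,\|p\|_{L^1(\mu)}
\end{equation}
for every log-concave probability measure $\mu$ and every polynomial $p$ of degree at most $k$. By Paouris~\cite{Pa}, a log-concave random vector $Y\in\R^n$ with mean zero and identity covariance satisfies
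\begin{equation}\label{eq:Pa}
(\E|Y|^q)^{1/q}\le C(\sqrt n+q),\qquad q\ge1.
\end{equation}

\section{Optimal choice among all densities}\label{sec3}

\begin{theorem}\label{thm:all}
Let $\mathcal C_{\rm all}$ be the class of all admissible densities. For every $d\ge2$,
\[
5-\frac C{\sqrt d}\le\Lambda_d(\mathcal C_{\rm all})\le5-\frac4{d+1}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose that $\mu$ is carried by the nodes of $S_d$, or of a face, and gives positive mass to each of them. Then $K^\mu_e\mu=4\delta_{m_{ij}}-2\delta_{v_i}-2\delta_{v_j}$, so $\int|K_e^\mu|\,d\mu=8$. This integral is weakly continuous at $\mu$, because $K_e^\mu$ depends continuously on the moments.

Choose such a measure on $S_d$ and one on each $F_j$, the latter with almost all of its mass at $v_{j+1}$. Approximate them weakly by continuous probability densities $\varphi$ on $S_d$ and $\varphi_j$ on $F_j$ that vanish on the respective boundaries. The $\varphi_j$ have a common continuous extension $\psi\ge0$ to $S_d$. Let $\Omega$ be proportional to $\varphi+\varepsilon\psi+\varepsilon^2$. As $\varepsilon\to0$, we have $\Omega\to\varphi$ and $\omega_j\to\varphi_j$ uniformly.

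We thus obtain a sequence of canonical schemes with $\kappa\to8$ and $\omega_j\,dx\to\delta_{v_{j+1}}$ weakly. Along this sequence $A$ tends to a permutation matrix and $\mathcal I_j(g_e)\to0$. Hence $\|\Pa\|\to1$ and $\Theta\to0$, and the right-hand side of~\eqref{eq:upper} tends to $5-4/n$.

\emph{Lower bound.} Consider a scheme with $\Lambda\le5$. Write $p=\sum_{i,j}\ell_{ij}(p)\lambda_i\lambda_j$, where
\[
\ell_{ii}(p)=p(v_i),\qquad \ell_{ij}(p)=2p(m_{ij})-\tfrac12\big(p(v_i)+p(v_j)\big)\quad(i\ne j).
\]
Let $\mu_{ij}$ be the measure representing $\ell_{ij}\circ\Pi$ in Lemma~\ref{lem:split}, and let $\nu_{ij}$ be its boundary part. Then $\|\mu_{ii}\|\le5$ and $\|\mu_{ij}\|\le15$.

The operator $p\mapsto\sum_{i,j}\lambda_i\lambda_j\int p\,d\nu_{ij}$ sends $p\in\PP_2$ to the quadratic with the same face data and zero interior moments. It is a projection of rank $2n$, so its trace $\sum_{i,j}\int\lambda_i\lambda_j\,d\nu_{ij}$ equals $2n$. Removing the diagonal terms, we get
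\begin{equation}\label{eq:trace}
\sum_{i\ne j}\int\lambda_i\lambda_j\,d\nu_{ij}\le7n.
\end{equation}

For a set $B$ of $r\ge2$ indices, let $a_B\ge b_B$ be the two largest of the numbers $\lambda_l$, $l\in B$. Define a Borel function with values in $[-1,1]$ by
\[
f_B=\begin{cases}1-2(a_B-b_B)^2&\text{in the interior of }S_d,\\[2pt]
1-2\big(1-\sum_{l\in B}\lambda_l\big)^2&\text{on }\partial S_d.\end{cases}
\]
The value of $\Pi f$ at the centroid of $\{v_l:l\in B\}$ is represented by the measure $r^{-2}\sum_{i,j\in B}\mu_{ij}$. Therefore
\begin{equation}\label{eq:B}
\Lambda\ge\frac1{r^2}\sum_{i,j\in B}\int f_B\,d\mu_{ij}.
\end{equation}

For $i\neq j$, put $p_{ij}=-1+4(\lambda_i+\lambda_j)-2(\lambda_i-\lambda_j)^2$, so that $\ell_{ij}(p_{ij})=5$. The difference $f_{\{i,j\}}-p_{ij}$ is affine in the interior and equals $-8\lambda_i\lambda_j$ on the boundary. Interior kernels annihilate affine functions, and hence
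\[
\int f_{\{i,j\}}\,d\mu_{ij}=5-8\int\lambda_i\lambda_j\,d\nu_{ij}.
\]
By~\eqref{eq:trace}, the mean of this quantity over $i\ne j$ is at least $5-56/d$.

If $i,j\in B$ and $R=\sum_{l\in B\setminus\{i,j\}}\lambda_l$, then $a_B-a_{\{i,j\}}$ and $b_B-b_{\{i,j\}}$ lie in $[0,R]$. It follows that $|f_B-f_{\{i,j\}}|\le4R$ on all of $S_d$. At each point, the mean of $R$ over the sets $B$ of size $r$ containing $i$ and $j$ is at most $(r-2)/(n-2)\le r/n$. Averaging~\eqref{eq:B} over all $B$ of size $r$ now gives
\[
\Lambda\ge\Big(1-\frac1r\Big)\Big(5-\frac{56}d-\frac{60r}n\Big)-\frac5r .
\]
The choice $r=\lceil\sqrt n\,\rceil$ completes the proof. \qed
\end{proof}

\section{Dirichlet and log-concave densities}\label{sec4}

\subsection{Dirichlet densities}

Let $\mathcal C_{\rm Dir}$ be the class of densities proportional to $\prod_i\lambda_i^{\alpha_i-1}$, with all $\alpha_i>0$. The face density $\omega_j$ is the Dirichlet density with $\alpha_j$ omitted. With $S=\sum_i\alpha_i$ and rising factorials $(a)_k$, the moments are
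\begin{equation}\label{eq:mom}
\int\prod_i\lambda_i^{k_i}\,\Omega\,d\sigma=\frac{\prod_i(\alpha_i)_{k_i}}{(S)_{k_0+\dots+k_d}}.
\end{equation}
If all the $\alpha_i$ are equal, then
\begin{equation}\label{eq:CR}
\Pa f=\sum_j(1-d\lambda_j)\mathcal I_j(f),\qquad\|\Pa\|=2d-1.
\end{equation}

\begin{theorem}\label{thm:dir}
We have $\Lambda_d(\mathcal C_{\rm Dir})\ge2d-1$ for $d\ge2$, and $\Lambda_d(\mathcal C_{\rm Dir})\le2d$ for $d\ge4$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\alpha_i$ be the smallest parameter, and apply Lemma~\ref{lem:split} to evaluation at $v_i$. Let $a_j$ be the coefficient of $\mathcal I_j$ in $\nu$, which is also the mass $\nu(F_j)$. Testing on affine functions gives $\sum_ja_j[A]_{jl}=\delta_{il}$. Here $[A]_{jj}=0$ and $[A]_{jl}=\alpha_l/(S-\alpha_j)$ for $l\ne j$. The unique solution is
\[
a_j=\frac{S-\alpha_j}{\alpha_i}\Big(\frac1d-\delta_{ij}\Big).
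\]
These numbers sum to $1$, and only $a_i$ is negative. Since $S-\alpha_i\ge d\alpha_i$, we obtain $\Lambda\ge\sum_j|a_j|=1+2|a_i|\ge2d-1$.

\emph{Upper bound.} Fix $d$, take all parameters equal to $\alpha$, use the canonical choice, and let $\alpha\to0$. By~\cite[Section~4.1]{GN}, the polynomials
\[
\rho_e=g_e-\frac{\alpha(\lambda_i+\lambda_j)}{S+2}+\frac{\alpha^2}{(S+1)(S+2)},\qquad e=\{i,j\},
\]
form a basis of $\mathbb S_2(S_d)$. Formula~\eqref{eq:mom} gives
\[
\langle\rho_e,g_{e'}\rangle_\Omega=\frac\alpha{6n}\delta_{ee'}+O(\alpha^2),\qquad
\|\rho_e\|_{1,\Omega}\le\frac{2\alpha}n+O(\alpha^2).
\]
Hence $K_e^\Omega=(6n/\alpha)\sum_{e'}(\delta_{ee'}+O(\alpha))\rho_{e'}$ has $L^1$ norm at most $12+O(\alpha)$. The same computation applies on the faces. Also $\mathcal I_j(g_e)=O(\alpha)$, so $\Theta=O(\alpha)$. By~\eqref{eq:basic}, \eqref{eq:Pi} and~\eqref{eq:CR},
\[
\limsup_{\alpha\to0}\Lambda\le\max_{S_d}\Psi,\qquad \Psi=\sum_j|1-d\lambda_j|+6(1-|\lambda|^2).
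\]

Suppose that exactly $k$ coordinates exceed $1/d$, and let $u$ be their sum. The first term of $\Psi$ equals $1+2du-2k$. If $k=0$, then $\Psi\le7<2d$. Otherwise $|\lambda|^2\ge u^2/k$, and
\[
\Psi\le7+2du-2k-6u^2/k.
\]
For $k=1$ and $d\ge4$, this gives $2d-\Psi\ge6u^2-8u+3>0$. For $k\ge2$ the right-hand side increases with $u\in[0,1]$, so $\Psi\le2d+7-2k-6/k\le2d$. \qed
\end{proof}

\begin{remark}
The Dirichlet family is suboptimal for every $d\ge3$. On a tetrahedron, all Dirichlet schemes have $\Lambda\ge5$, whereas $\Lambda_3(\mathcal C_{\rm all})\le4$.
\end{remark}

\subsection{Log-concave densities}

The lower bound here is a trace argument of the kind that is standard for projection constants.

\begin{theorem}\label{thm:lc}
Every scheme with a log-concave density satisfies $\Lambda\ge cd^2$. The canonical scheme of the uniform density satisfies $\Lambda\le11(d+1)^2$.
\end{theorem}

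\begin{proof}
Let $E\subset\PP_2$ be the common kernel of the $2n$ face functionals, and let $u_1,\dots,u_{\tilde d}$ be an $\Omega$-orthonormal basis of $E$. For a node $z$, let $\phi_z$ be its Lagrange polynomial, and let $K_z$ be the interior kernel of evaluation at $z$. Every $p\in E$ satisfies $p=\sum_z\langle p,K_z\rangle_\Omega\phi_z$. By the Cauchy--Schwarz and Bessel inequalities, \eqref{eq:CW} and Lemma~\ref{lem:split},
\[
\tilde d=\sum_z\sum_k\langle u_k,K_z\rangle_\Omega\langle\phi_z,u_k\rangle_\Omega
\le\sum_z\|K_z\|_{2,\Omega}\|\phi_z\|_{2,\Omega}
\le C_0^4\Lambda\sum_z\|\phi_z\|_{1,\Omega}\le3C_0^4\Lambda.
\]
This proves the lower bound for $d\ge3$. For $d=2$ it follows from $\Lambda\ge1$.

Now let $\Omega=1$ and $e=\{i,j\}$. Given the other coordinates, $\lambda_i$ is uniform on $[0,u]$, where $u=\lambda_i+\lambda_j$. On this segment, $p\in\PP_2$ is a quadratic in $\lambda_i$ with leading coefficient $-c_e(p)$. A monic quadratic has mean square at least $u^4/180$ on $[0,u]$. Jensen's inequality therefore gives
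\[
\|p\|_{2,\Omega}^2\ge\frac{c_e(p)^2}{180}\Big(\frac2n\Big)^4 .
\]
Thus $\|K_e^\Omega\|_{1,\Omega}\le\|K_e^\Omega\|_{2,\Omega}\le\sqrt{180}\,n^2/4$, and the same bound holds on the faces.

If $|c_e|\le1$, then $\mathcal I_j(\sum_ec_eg_e)=(\sum_ec_e-\sum_{e\ni j}c_e)/(dn)$. The first term is independent of $j$ and has modulus at most $1/2$. The second has modulus at most $1/n$. Hence $\Theta\le1/2+(2d-1)/n\le5/2$, and~\eqref{eq:upper} yields $\Lambda\le2n+3\sqrt{180}\,n^2/4\le11n^2$. \qed
\end{proof}

\section{Polynomial densities}\label{sec5}

For $m\ge0$, let $\mathcal P_m$ be the class of densities that are polynomials of degree at most $m$. Let $\mathcal B_m$ be the class of densities with $\|\Omega\|_{L^2(d\sigma)}\le e^m$. Applying~\eqref{eq:CW} to the measure $d\sigma$, we get
\begin{equation}\label{eq:incl}
\mathcal P_m\subset\mathcal B_{m\log C_0}.
\end{equation}
It is therefore enough to prove the lower bound for $\mathcal B_m$ and the upper bound for $\mathcal P_m$.

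\subsection{The lower bound}

Let $y\in\R^n$ have independent standard exponential coordinates, and put $T=\sum_iy_i$. We use the classical fact that $y/T$ is uniformly distributed on the simplex, in barycentric coordinates, and is independent of $T$.

\begin{lemma}\label{lem:fourth}
If $\Omega\in\mathcal B_m$, then $\int|\lambda|^4\Omega\,d\sigma\le C(n+m^2)^2/n^4$.
\end{lemma}

\begin{proof}
For $q\ge1$ we have $\E|y|^q=\E T^q\int|\lambda|^qd\sigma\ge n^q\int|\lambda|^qd\sigma$. Applying~\eqref{eq:Pa} to $y-\E y$, we get $(\int|\lambda|^qd\sigma)^{1/q}\le C(\sqrt n+q)/n$. Let $p=m+2$, with conjugate exponent $p'$. Interpolation between $L^1$ and $L^2$ gives $\|\Omega\|_{L^{p'}}\le\|\Omega\|_{L^2}^{2/p}\le e^2$. The claim follows from H\"older's inequality and the case $q=4p$. \qed
\end{proof}

The next proposition is the main step. Up to a correction of rank $O(n)$, the interior kernels are given by an inverse Gram matrix, most of whose eigenvalues are large. To turn this into an $L^1$ bound, we look for a bounded test vector that is orthogonal to the correction. We use Cauchy--Schwarz decoupling as in~\cite{CTV}, Gaussian linearization of a quadratic form as in~\cite{HKZ}, and a classical volume bound for sections of convex bodies.

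\begin{proposition}\label{prop:lower}
There is an absolute constant $c_0>0$ such that every scheme with $\Omega\in\mathcal B_{c_0n}$ satisfies
\[
\Lambda\ge c\Big(\int|\lambda|^4\,\Omega\,d\sigma\Big)^{-1}.
\]
\end{proposition}

\begin{proof}
Since $|\lambda|^2\ge1/n$ and $\Lambda\ge1$, we may assume that $n$ exceeds any given absolute constant. Let $g=(g_e)_e$, regarded as a homogeneous quadratic map from $\R^n$ to $\R^D$. Let $G=[\langle g_e,g_{e'}\rangle_\Omega]_{ee'}$. As $\tr G\le\int|\lambda|^4\Omega\,d\sigma$, it suffices to show that $\Lambda\ge c/\tr G$.

\medskip\noindent
\emph{Step 1: elimination of the face data.}
Let $K_e$ be the interior kernel of $c_e$, and let $K=(K_e)_e$. Let $E_0$ consist of the elements of $\operatorname{span}\{g_e\}$ with zero face data. This space has codimension at most $3n$ in $\PP_2$. For $p\in E_0$,
\[
\langle K_e,p\rangle_\Omega=c_e(p)=\langle(G^{-1}g)_e,p\rangle_\Omega .
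\]
So all components of $K-G^{-1}g$ lie in the orthogonal complement of $E_0$ in $\PP_2$. Expanding them in a basis of this complement, we see that on $S_d$ the function $K-G^{-1}g$ takes values in a subspace $X\subset\R^D$ of dimension at most $3n$.

Define the seminorm $N(z)=\min_{x\in X}\|G^{-1}z+x\|_{\ell^1}$. Then
\begin{equation}\label{eq:test}
z^\top G^{-1}z\le N(z)\qquad\text{if }z\perp X\text{ and }\|z\|_{\ell^\infty}\le1.
\end{equation}
Moreover, $N(g(\lambda))\le\sum_e|K_e|$ on $S_d$. By Lemma~\ref{lem:split}, the $\Omega$-integral of this sum is at most $8\Lambda D\le4\Lambda n^2$. The set where $N(g(\lambda))\le8\Lambda n^2$ thus has $\Omega$-measure at least $1/2$. By Cauchy--Schwarz, its $\sigma$-measure is at least $e^{-2c_0n}/4$. Since $\Pr(T\le2n)\ge1/2$, the set
\[
\mathcal A=\{y\in\R^n:N(g(y))\le\eta\},\qquad\eta=32\Lambda n^4,
\]
has probability at least $\varepsilon=e^{-2c_0n}/8$.

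The integer and fractional parts of an exponential variable are independent. Hence there is a fixed $b\in\mathbb Z^n$ with $\Pr(b+\xi\in\mathcal A)\ge\varepsilon$, where the coordinates of $\xi$ are independent and have the density $e^{-x}/(1-e^{-1})<2$ on $[0,1]$.

\medskip\noindent
\emph{Step 2: decoupling.}
Choose disjoint index sets $U,U_1,\dots,U_{16}$, where $U$ has $a=\lceil n/2\rceil$ elements and each $U_k$ has $\lfloor n/32\rfloor$. For $u\in\R^U$ and $w\in\R^{U_k}$, let $u\otimes w\in\R^D$ have the entry $u_iw_j$ at $\{i,j\}$ for $i\in U$, $j\in U_k$, and zero entries elsewhere. For every $y$,
\begin{equation}\label{eq:diff}
g(y+u+w)-g(y+u)-g(y+w)+g(y)=u\otimes w.
\end{equation}

Fix $k$. Let $\xi'$ be obtained from $\xi$ by resampling the coordinates in $U_k$, and put $w=\xi'-\xi$. Conditioning on the other coordinates and using Cauchy--Schwarz, we find
\begin{equation}\label{eq:both}
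\Pr(b+\xi\in\mathcal A\text{ and }b+\xi'\in\mathcal A)\ge\varepsilon^2.
\end{equation}
The coordinates of $w\in\R^{U_k}$ are independent and have a fixed symmetric law on $[-1,1]$. By Hoeffding's inequality, there are absolute constants $c_1,c_2>0$ with $\Pr(|w|^2<c_1n)\le e^{-c_2n}$.

Set $\delta=c_1/192$. Let $P$ be the spectral projector of $G$ for the eigenvalues exceeding $\tr G/(\delta n^2)$. Its rank is at most $\delta n^2$. Define the symmetric matrix $M$ by
\[
w^\top Mw=\frac1n\sum_{i\in U}|P(\mathbf e_i\otimes w)|^2 ,
\]
where the $\mathbf e_i$ are the coordinate vectors. Then $0\preceq M\preceq I$ and $\tr M\le\delta n$. Let $\gamma$ be an independent standard Gaussian vector. Since $\E e^{w^\top x}\le e^{|x|^2/2}$ for every $x$,
\[
\E e^{w^\top Mw/4}=\E e^{\gamma^\top M^{1/2}w/\sqrt2}\le\E e^{\gamma^\top M\gamma/4}=\det(I-M/2)^{-1/2}\le e^{\delta n/2}.
\]
Therefore $\Pr(w^\top Mw>6\delta n)\le e^{-\delta n}$.

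We now fix $c_0$ so small that, for large $n$, the number $\varepsilon^2/2$ exceeds both $e^{-c_2n}+e^{-\delta n}$ and $2^{-a}$. By Fubini's theorem, we can fix all coordinates of $\xi$ and $\xi'$ outside $U$ so that two things hold. First, the resulting vector $w=w_k$ satisfies
\begin{equation}\label{eq:w}
|w_k|^2\ge c_1n,\qquad\sum_{i\in U}|P(\mathbf e_i\otimes w_k)|^2\le6\delta n^2.
\end{equation}
Second, the event in~\eqref{eq:both} has conditional probability at least $\varepsilon^2/2\ge 2^{-a}$. This event is then a set $Y\subset[0,1]^U$ of volume at least $4^{-a}$. By~\eqref{eq:diff}, the compact symmetric convex set
\[
Z_k=\{u\in[-1,1]^U:N(u\otimes w_k)\le4\eta\}
\]
contains $Y-Y$. Hence $\operatorname{vol}Z_k\ge4^{-a}$.

\medskip\noindent
\emph{Step 3: choice of the test vector.}
Let $L=16a\ge8n$ and $Z=Z_1\times\dots\times Z_{16}\subset[-1,1]^L$. Define $J:\R^L\to\R^D$ by $J(u_1,\dots,u_{16})=\sum_ku_k\otimes w_k$. The summands have disjoint supports. Thus $|Ju|^2\ge c_1n|u|^2$ for all $u$, and
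\begin{equation}\label{eq:J}
\|Ju\|_{\ell^\infty}\le1,\qquad N(Ju)\le64\eta\qquad(u\in Z).
\end{equation}
By~\eqref{eq:w}, the squared Frobenius norm of $PJ$ is at most $96\delta n^2=c_1n^2/2$. So at most $n$ squared singular values of $PJ$ exceed $c_1n/2$. Since $n+\dim X\le L/2$, there is a subspace $H\subset\R^L$ of dimension $L/2$ on which
\[
Ju\perp X,\qquad|PJu|^2\le\tfrac12c_1n|u|^2.
\]

Let $u$ be a point of largest norm in $Z\cap H$, and write $|u|=\varrho\sqrt L$. By the Brunn--Minkowski inequality and symmetry, $Z\cap H$ has the largest volume among the sections of $Z$ parallel to $H$. The projection of $Z$ onto $H^\perp$ lies in a ball of radius $\sqrt L$, and in dimension $L/2$ such a ball has volume at most $(4\pi e)^{L/4}$. Consequently
\[
4^{-L}\le\operatorname{vol}Z\le(4\pi e\varrho)^{L/2},
\]
and $\varrho\ge1/(64\pi e)$. For $z=Ju$, relations~\eqref{eq:test} and~\eqref{eq:J} give
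\[
2048\Lambda n^4=64\eta\ge z^\top G^{-1}z\ge\frac{\delta n^2}{\tr G}\big(|z|^2-|Pz|^2\big)
\ge\frac{\delta n^2}{\tr G}\cdot\frac{c_1n}2\,\varrho^2L\ge\frac{cn^4}{\tr G}.
\]
This proves the proposition. \qed
\end{proof}

\subsection{Explicit construction}

The construction has to meet two requirements. Symmetry of the density makes the interior kernels easy to control. On the other hand, a fully symmetric density satisfies~\eqref{eq:CR}, which forces $\Lambda\ge2d-1$. We therefore break the symmetry on the faces without changing any interior moment of degree at most four. The next two lemmas provide the tools.

\begin{lemma}\label{lem:sym}
Let $n\ge4$, and suppose that the moments of $\Omega$ of degree at most four are invariant under permutations of the vertices. For distinct indices, put
\[
h_{ii'jj'}=(\lambda_i-\lambda_{i'})(\lambda_j-\lambda_{j'}),\quad
h_{ii'}=(\lambda_i-\lambda_{i'})(\lambda_i+\lambda_{i'}-\gamma),\quad
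h_0=|\lambda|^2-\gamma_0,
\]
where $\gamma,\gamma_0\in[0,1]$ are determined by $h_{ii'}\perp\lambda_i-\lambda_{i'}$ and $h_0\perp1$. If each of these polynomials satisfies $\|h\|_{1,\Omega}\le\Gamma\|h\|_{2,\Omega}^2$, then $\|K_e^\Omega\|_{1,\Omega}\le10\Gamma$ for every edge $e$.
\end{lemma}

\begin{proof}
Let $|f|\le1$, and let $p$ be the $\Omega$-orthogonal projection of $f$ onto $\PP_2$. Then $\langle f,K_e^\Omega\rangle_\Omega=c_e(p)$, so we must bound $c_e(p)$. For each listed $h$, the number $[h]=\langle p,h\rangle_\Omega/\|h\|_{2,\Omega}^2$ has modulus at most $\Gamma$.

By an orthogonal decomposition in $\R^D$, write $c_{\{i,j\}}(p)=z_{ij}-b_i-b_j$, where $z_{ij}=z_{ji}$ and $\sum_{j\ne i}z_{ij}=0$ for each $i$. Since $\lambda_i^2=\lambda_i-\sum_{j\ne i}\lambda_i\lambda_j$, the polynomial $p$ differs from
\[
\sum_ib_i\lambda_i^2+\sum_{i<j}z_{ij}\lambda_i\lambda_j
\]
by an affine function. The inner product on $\PP_2$ is permutation invariant, and we obtain
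\[
[h_{ii'jj'}]=\frac{z_{ij}-z_{ij'}-z_{i'j}+z_{i'j'}}4,\qquad
[h_{ii'}]=\frac{b_i-b_{i'}}2,\qquad[h_0]=\frac1n\sum_ib_i .
\]
For the first identity, antisymmetrize $p$ in $(i,i')$ and in $(j,j')$. For the second, antisymmetrize in $(i,i')$ and symmetrize in the other indices. For the third, symmetrize in all indices. In the last two cases the terms containing $z$ vanish, because the row sums of $z$ are zero.

It follows that $|b_i|\le3\Gamma$. The sum of $4[h_{ii'jj'}]$ over the $(n-2)(n-3)$ choices of $(i',j')$ equals $(n-1)(n-2)z_{ij}$. Hence $|z_{ij}|\le4\Gamma$, and $|c_e(p)|\le10\Gamma$. \qed
\end{proof}

\begin{lemma}\label{lem:chi}
There is an absolute constant $s_0$ with the following property. For all integers $s\ge s_0$ and $N\ge2$, there is a polynomial $\chi$ of degree at most $8s$ such that $\chi\ge-1$ on $[0,1]$, $\chi(0)\asymp s$, and
\[
\int_0^1\chi(u)\,u^k(1-u)^{N-1}du=0,\qquad k=0,\dots,5.
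\]
\end{lemma}

\begin{proof}
We correct a kernel of Jackson type. In the variable $v=Nu\in[0,N]$, the weight is $w(v)=(1-v/N)^{N-1}$. It satisfies $w(v)\le e^{-v/2}$, and $w\ge1/e$ on $[0,1]$.

Let $T_s$ be the Chebyshev polynomial, and put $\phi(x)=(1-T_s(1-2x))/(2s^2x)$. This is a polynomial of degree $s-1$ with $\phi(0)=1$. From $\phi(\sin^2\vartheta)=\sin^2(s\vartheta)/(s\sin\vartheta)^2$ we get $0\le\phi(x)\le\min\{1,1/(s^2x)\}$ on $[0,1]$. For $x\ge1$ we have $|\phi(x)|\le(4x)^s\le e^{2sx}$. Thus $\Phi(v)=s\,\phi(v/(64s))^8$ is nonnegative, $\Phi(0)=s$, and
\[
\int_0^N\Phi(v)(1+v)^5w(v)\,dv\le\int_0^\infty\min\{1,(64/x)^8\}(1+x)^5dx+s\int_{64s}^\infty(1+v)^5e^{-v/4}dv\le C.
\]

Let $R$ be the monic polynomial of degree six for which $\Phi+R$ is $w$-orthogonal to $1,v,\dots,v^5$. Its lower coefficients solve a linear system with bounded right-hand side. The matrix of this system dominates $1/e$ times the Gram matrix of $1,\dots,v^5$ on $[0,1]$. Hence the coefficients of $R$ are bounded by an absolute constant. Since $R$ is monic of even degree, there is an absolute $C_1$ with $R\ge-C_1$ on $\R$ and $|R(0)|\le C_1$. Take $\chi(u)=(\Phi+R)(Nu)/C_1$ and $s_0=2C_1$. \qed
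\end{proof}

\begin{proposition}\label{prop:upper}
There is an absolute constant $C_2$ such that, for every integer $s$ with $C_2\sqrt n\le s\le n$, some scheme with a strictly positive density in $\mathcal P_{10s}$ satisfies $\Lambda\le C(n/s)^4$.
\end{proposition}

\begin{proof}
Put $t=s/n$. The hypothesis implies $n\ge s\ge C_2^2$, so we may assume $n\ge8$ and $s\ge s_0$.

\medskip\noindent
\emph{Step 1: the density.}
Let $B_i$ and $B_e$ be the probability densities proportional to $\lambda_i^{2s}$ and $g_e^s$. Take $\chi$ from Lemma~\ref{lem:chi} with $N=2s+d-1$, and define
\[
\Omega_0=\frac13\Big(1+\frac1n\sum_iB_i+\frac1D\sum_eB_e\Big),\qquad
\Omega=\Omega_0+\frac1{3n}\sum_j\chi(\lambda_j)B_{j+1}.
\]
Then $\Omega$ has degree at most $10s$, and $\Omega\ge1/3$ because $\chi\ge-1$.

Multiply $\chi(\lambda_j)B_{j+1}$ by a monomial of degree at most four, and integrate over $S_d$ or over a face $F_l$ with $l\ne j$. Set $\lambda_j=u$ and rescale the other coordinates by $1-u$. The Jacobian is a multiple of $(1-u)^{d-1}$ or $(1-u)^{d-2}$, respectively. The integral thus has the factor $\int_0^1\chi(u)Q(u)(1-u)^{N-1}du$ with $\deg Q\le5$, and so it vanishes.

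Hence $\Omega$ is a probability density with the same moments as $\Omega_0$ up to degree four. On $F_j$, its moments up to degree four are those of $\Omega_0+\chi(0)B_{j+1}/(3n)$. The integral over $F_j$ of each $B_i$ or $B_e$ is either $0$ or $(d+2s)/d\in[1,4]$. Therefore, up to degree four, $\omega_j$ has the moments of
\begin{equation}\label{eq:mix}
(1-\theta)\omega_j^0+\theta\omega_j^1,\qquad\theta\asymp t.
\end{equation}
Here $\omega_j^0$ and $\omega_j^1$ are the normalized restrictions of $\Omega_0$ and $B_{j+1}$ to $F_j$. The number $\theta$ does not depend on $j$, and $1-\theta\ge c$.

\medskip\noindent
\emph{Step 2: the interior moments.}
We apply Lemma~\ref{lem:sym}. We have $|h_{ii'jj'}|\le(\lambda_i+\lambda_{i'})(\lambda_j+\lambda_{j'})$, $|h_{ii'}|\le\lambda_i+\lambda_{i'}$ and $|h_0|\le1$. By the symmetry of the moments,
\[
\|h_{ii'jj'}\|_{1,\Omega}\le\frac4{n(n-1)},\qquad\|h_{ii'}\|_{1,\Omega}\le\frac2n,\qquad\|h_0\|_{1,\Omega}\le1.
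\]
The squared $L^2$ norms may be computed with the mixture $\Omega_0$. We bound them from below by the squared means of its components, using~\eqref{eq:mom} with $S=n+2s\le3n$.
\begin{itemize}
\item Under $B_{\{i,j\}}$, which has weight $1/(3D)$, the mean of $h_{ii'jj'}$ is $s^2/(S(S+1))$. Hence $\|h_{ii'jj'}\|_{2,\Omega}^2\ge ct^4/n^2$.
\item The mean of $h_{ii'}$ is $\frac kS\big(\frac{k+3}{S+1}-\gamma\big)$, with $k=2s$ under $B_i$ and $k=s$ under $B_{\{i,l\}}$, $l\ne i,i'$. Each of these two cases has total weight at least $1/(3n)$. In one of them the bracket has modulus at least $s/(2S+2)$. Hence $\|h_{ii'}\|_{2,\Omega}^2\ge ct^4/n$.
\item The means of $h_0$ under $B_i$ and under $B_e$ differ by $2s^2/(S(S+1))$, and each type has total weight $1/3$. Hence $\|h_0\|_{2,\Omega}^2\ge ct^4$.
\end{itemize}
Lemma~\ref{lem:sym} gives $\|K_e^\Omega\|_{1,\Omega}\le Ct^{-4}$. We take $\mathbb V$ as in~\eqref{eq:canon}, and $\kappa_e=\langle\cdot,K_e^\Omega\rangle_\Omega$ for every $e$ not of the form $\{i,i+1\}$.

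\medskip\noindent
\emph{Step 3: the quadratic face moments.}
Choose
\[
q_j=(\lambda_{j+2}-\lambda_{j+5})(\lambda_{j+3}-\lambda_{j+7}).
\]
Since $n\ge8$, these four indices are distinct and differ from $j$ and $j+1$. The mixture~\eqref{eq:mix} is invariant under permutations of the indices other than $j$ and $j+1$. Antisymmetrization shows that $q_j\in\mathbb S_2(F_j)$ and that, on $\PP_2$,
\[
\frac{4\mathcal L_j}{\|q_j\|_{2,\omega_j}^2}=c_{\{j+2,j+3\}}-c_{\{j+2,j+7\}}-c_{\{j+3,j+5\}}+c_{\{j+5,j+7\}}.
\]
As in Step 2, $\|q_j\|_{1,\omega_j}\le4/((n-2)(n-3))$, and the component $B_{\{j+2,j+3\}}$ gives $\|q_j\|_{2,\omega_j}^2\ge ct^4/n^2$. The last three edges in the display are not of the form $\{i,i+1\}$. Solving for the first term therefore defines $\kappa_{\{j+2,j+3\}}$. All the functionals $\kappa_e$ of Lemma~\ref{lem:upper} are now available, and $\kappa\le Ct^{-4}$.

\medskip\noindent
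\emph{Step 4: the face averages.}
Let $\tau=2s\theta/(d+2s)\asymp t^2$. For $C_2$ large enough, $\tau\ge2/d$. By~\eqref{eq:mix}, an affine function $\varphi$ satisfies
\[
\mathcal I_j(\varphi)=\tau\varphi(v_{j+1})+\frac{1-\tau}d\Big(\sum_i\varphi(v_i)-\varphi(v_j)\Big).
\]
Writing $\osc$ for the maximum minus the minimum, we get $\osc_j\mathcal I_j(\varphi)\ge(\tau-1/d)\osc\varphi\ge(\tau/2)\osc\varphi$. Thus $A$ is invertible, and
\begin{equation}\label{eq:osc}
\|\Pa f\|_\infty\le|\mathcal I_0(f)|+\frac2\tau\osc_j\mathcal I_j(f).
\end{equation}
In particular, $\|\Pa\|\le Ct^{-2}$.

Finally, let $p=\sum_ec_eg_e$ with $|c_e|\le1$. By~\eqref{eq:mix} and~\eqref{eq:mom},
\[
\mathcal I_j(p)=a_0\Big(\sum_ec_e-\sum_{e\ni j}c_e\Big)+a_1\sum_{l\ne j,j+1}c_{\{j+1,l\}},
\]
where $a_0$ and $a_1$ do not depend on $j$. Here $a_1=\tau/(d+2s+1)$, and $0\le a_0\le1/((n-2)(n-3))$ by symmetry. Hence $\osc_j\mathcal I_j(p)\le2d(a_0+a_1)\le C\tau$, and~\eqref{eq:osc} gives $\Theta\le C$. Lemma~\ref{lem:upper} now yields unisolvence and $\Lambda\le Ct^{-4}$. \qed
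\end{proof}

\subsection{The sharp order}

\begin{theorem}\label{thm:poly}
For all $d\ge2$ and $m\ge0$, with absolute constants,
\[
\Lambda_d(\mathcal P_m)\asymp\Lambda_d(\mathcal B_m)\asymp1+\frac{d^4}{(d+m^2)^2}.
\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $\Delta(d,m)$. Multiplying $m$ by a constant changes $\Delta$ by at most a constant factor. By~\eqref{eq:incl}, it suffices to prove $\Lambda_d(\mathcal B_m)\ge c\Delta$ and $\Lambda_d(\mathcal P_m)\le C\Delta$.

If $m>c_0n$, then $\Delta\le C$, and the lower bound follows from $\Lambda\ge1$. If $m\le c_0n$, it follows from Proposition~\ref{prop:lower}, Lemma~\ref{lem:fourth} and $\Lambda\ge1$.

For the upper bound, let $s=\min\{\lfloor m/10\rfloor,n\}$. If $s\ge C_2\sqrt n$, then Proposition~\ref{prop:upper} gives $\Lambda_d(\mathcal P_m)\le C(n/s)^4\le C\Delta$. Otherwise $m\le C\sqrt d$ or $d\le C$. In both cases $\Delta\ge cd^2$, and the uniform density suffices by Theorem~\ref{thm:lc}. \qed
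\end{proof}

\section*{Conclusions and Future Work}

The uniform stability that the scheme of~\cite{GN} can reach is governed by the class of densities allowed. The optimal Lebesgue constant has order $d^2$ for log-concave densities, equals $2d+O(1)$ for Dirichlet densities, and tends to $5$ without restrictions. For polynomial densities, the passage from order $d^2$ to order $1$ begins at degree $\sqrt d$ and ends at degree $d$. The lower bounds hold for every choice of face polynomials, interior space and scaling. They concern stability constants and do not affect the convergence order $O(h^3)$ in a fixed dimension.

The constants in Theorem~\ref{thm:poly} have not been optimized, so that result is informative only in high dimension. Three questions remain open:
\begin{itemize}
\item[$(i)$] the exact values of $\Lambda_d(\mathcal C_{\rm all})$ and $\Lambda_d(\mathcal C_{\rm Dir})$, in particular for tetrahedra;
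\item[$(ii)$] the rate at which $\Lambda_d(\mathcal C_{\rm all})$ approaches $5$;
\item[$(iii)$] the analogue of Theorem~\ref{thm:poly} for reconstructions of degree three and higher.
\end{itemize}

\end{document}
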